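# Descent conditions and stability via the harmonic series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte, Kruger and Kummer proved that a uniform descent condition for a lower semicontinuous function on a complete metric space yields a point of a prescribed level set, with a Hoelder estimate of its distance from a sufficiently good starting point. We prove this theorem, with the same constants, by one rule: at time $k$, take any descent step of length at least $1/k$, and wait if there is none. No auxiliary optimization problem is solved, even approximately, and no variational or maximality principle is used. The same argument gives their theorem on Lipschitz perturbations of the Aubin property and their descent theorem for closed multifunctions, both for normed parameter spaces.

**Key words.** Descent condition, error bound, Hoelder stability, Aubin property, calmness, Ekeland's principle.

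**Mathematics Subject Classification 2020.** 49J53, 49K40, 90C31, 58E30.

## 1 Introduction

Our standing assumption is that

$$X \text{ is a complete metric space and } P \text{ is a metric space.} \tag{1.1}$$

For a multifunction $F:X\rightrightarrows P$ with closed graph, we consider the solution map

$$S(p)=\{x\in X\mid p\in F(x)\}. \tag{1.2}$$

The basic example is the level set map

$$S_f(p)=\{x\in X\mid f(x)\le p\},\qquad f:X\to\mathbb R\cup\{\infty\}\ \text{ l.s.c.} \tag{1.3}$$

Klatte, Kruger and Kummer [12] derive stability of such maps from the convergence of iteration schemes. Their main theorem on descent, [12, Theorem 4.1], says roughly this: if every nearby point that violates $f(x)\le c$ can be improved at a fixed rate, then a solution exists at the distance predicted by that rate. Our aim is a simpler proof.

The difficulty is that a sequence of improvements may converge to a point which is not a solution. The theorem is equivalent to Ekeland's principle, so quoting that principle only moves the difficulty. A new proof must therefore be compared with the proofs of the principle itself.

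Those known to us are of two kinds. The first uses Zorn's lemma or transfinite induction [5, 7]. The second poses an optimization problem at every iterate and takes a nearly optimal step. It includes Crandall's proof in [6], the proof in [12], and the later arguments of Khanh, Kruger and Thao [11], Ivanov and Zlateva [10] and Cibulka [1]. The recent derivation from gradient flows [3] assumes that a flow exists, so it does not cover (1.1).

We show that the optimization problem can be omitted. It is enough to accept any descent step of length at least $1/k$ at time $k$. The resulting path has finite length. If its limit were not a solution, a step would be taken at every late time, and the path would be at least as long as a tail of the harmonic series.

The closest earlier work is [10, 11]. The contrast between finite and infinite path length is the idea behind the "long orbit or empty value" principle [9, 10]. Step sizes that tend to zero and have a divergent sum are familiar from subgradient methods [13]. We know of no earlier use of them in place of nearly optimal steps in the present setting. This rule is our contribution; the theorems themselves are known.

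Section 2 contains the convergence argument and compares it with earlier ones. Section 3 gives the main theorem. Sections 4 and 5.1 obtain the perturbation theorem and the multivalued descent theorem of [12] without further iteration. Section 5.2 adds the characterization of stability by linearly convergent schemes; there we only condense the original argument. No proof relies on a cited result.

**Notation**

All metrics are denoted by $d$, and $B(x,r)$ is the closed ball. We write $t^+=\max\{t,0\}$ and $\infty^q=\infty$ for $q>0$. The graph of $S$ is $\operatorname{gph}S=\{(p,x)\mid x\in S(p)\}$. Products carry the maximum metric unless another is specified.

## 2 A principle of convergence

### 2.1 Steps of length at least $1/k$

Let $\varphi:X\to[0,\infty]$ and $\varphi(x)<\infty$. We call $x'$ a *successor* of $x$ if

$$0<d(x',x)\le\varphi(x)-\varphi(x'). \tag{2.1}$$

The next statement is a local form of Takahashi's theorem [14]; compare the Basic Lemma of [8] and [11, Theorem 2.12].

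**Proposition 2.1.** *Let $\varphi:X\to[0,\infty]$ be l.s.c. and $\varphi(y)<\infty$. Assume that every $x$ with*

$$\varphi(x)>0\quad\text{and}\quad d(x,y)\le\varphi(y)-\varphi(x) \tag{2.2}$$

*has a successor. Then $\varphi$ has a zero in $B(y,\varphi(y))$.*

*Proof.* Put $x_1=y$. If $x_k$ has a successor at distance at least $1/k$, let $x_{k+1}$ be any such successor. Otherwise put $x_{k+1}=x_k$. For $m>k$,

$$d(x_m,x_k)\le\sum_{j=k}^{m-1}d(x_{j+1},x_j)\le\varphi(x_k)-\varphi(x_m).$$

Hence $\sum_j d(x_{j+1},x_j)\le\varphi(y)<\infty$, and the sequence has a limit $\xi$. Letting $m\to\infty$ and using lower semicontinuity gives

$$d(\xi,x_k)\le\varphi(x_k)-\varphi(\xi)\qquad\text{for all }k. \tag{2.3}$$

Suppose that $\xi$ has a successor $x'$. Adding (2.1) for $x=\xi$ to (2.3) gives $d(x',x_k)\le\varphi(x_k)-\varphi(x')$. Also $d(x',x_k)\to d(x',\xi)>0$. So, for all large $k$, the point $x'$ is a successor of $x_k$ at distance at least $1/k$. By our rule, $d(x_{k+1},x_k)\ge1/k$ for all large $k$, which is impossible since $\sum 1/k=\infty$.

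Thus $\xi$ has no successor. By (2.3) for $k=1$ and the assumption, $\varphi(\xi)=0$ and $d(\xi,y)\le\varphi(y)$. □

### 2.2 Comparison with earlier proofs

In our notation, the earlier sequential proofs choose $x_{k+1}$ so that it nearly attains the following value.

| Proof | Value approximated at $x_k$ |
|---|---|
| [6], [1, Theorem 2.5], [11, Theorem 2.12] | infimum of $\varphi$ over the admissible next points |
| [12, Proposition 2.3] | $\inf_x\,[\varphi(x)+d(x,x_k)]$ |
| [11, Theorem 2.13] | $\sup_x\,[\varphi(x_k)-\varphi(x)-d(x,x_k)]$ |
| [10] | supremum of the admissible step lengths |

Each has to introduce this value, select a step close to it, and carry the near optimality over to the limit. Our proof has no such value. A single series, the length of the path, gives both the convergence and the contradiction.

Compared with [12], we also dispense with the Lipschitz envelope and with Lemmas 2.1 and 2.2 of that paper. The textbook proofs are already short, and there the gain is the removal of one ingredient rather than of many lines. Like them, we use completeness, a telescoping sum and a recursively chosen sequence.

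**Example 1.** The rule does not force nearly optimal steps. Let $X=\mathbb R$ and $\varphi(x)=2|x|$, and let $y>0$ be large. As long as $x_k\ge1/k$, we may take $x_{k+1}=x_k-1/k$, although the minimizer $0$ is itself a successor.

The divergence of the series is what compensates for such steps. The proof works with any thresholds $t_k>0$ such that $t_k\to0$ and $\sum t_k=\infty$. If instead $\sum t_k=s<\infty$, the steps $x_{k+1}=x_k-t_k$ from $y=s+1$ are permitted and lead to the point $1$, where $\varphi\ne0$.

## 3 Descent conditions and level sets

### 3.1 The main theorem

The following is [12, Theorem 4.1].

**Theorem 3.1.** *Let $f:X\to\mathbb R\cup\{\infty\}$ be l.s.c., let $\bar x,x_0\in X$, and let $c\in\mathbb R$ satisfy $c<f(x_0)<\infty$. Write $g_c=(f-c)^+$. Let $q,\lambda,\varepsilon>0$ be such that each $x\in B(\bar x,\varepsilon)$ with $c<f(x)\le f(x_0)$ admits a point $x'$ with*

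$$g_c(x')^q-g_c(x)^q<-\lambda\,d(x',x), \tag{3.1}$$

*and such that*

$$d(x_0,\bar x)+\lambda^{-1}(f(x_0)-c)^q\le\varepsilon. \tag{3.2}$$

*Then, for every $y$ with $d(y,\bar x)\le d(x_0,\bar x)$ and $c<f(y)\le f(x_0)$, there is a point $\xi$ with*

$$f(\xi)\le c\quad\text{and}\quad d(\xi,y)\le\lambda^{-1}(f(y)-c)^q.$$

*Proof.* The function $\varphi=\lambda^{-1}g_c^{\,q}$ is l.s.c. Let $x$ satisfy (2.2). Then $0<\varphi(x)\le\varphi(y)\le\varphi(x_0)$, so $c<f(x)\le f(x_0)$. Moreover,

$$d(x,\bar x)\le\varphi(y)+d(y,\bar x)\le\varphi(x_0)+d(x_0,\bar x)\le\varepsilon.$$

The point $x'$ in (3.1) differs from $x$ because the inequality is strict, so it is a successor of $x$. Proposition 2.1 gives $\xi$. □

### 3.2 Remarks

**Remark 3.2.** The proof is unchanged if (3.1) is weakened to the non-strict inequality together with $x'\ne x$.

**Remark 3.3.** The assumption on successors enters the proof of Proposition 2.1 only in its last sentence. For every l.s.c. $\varphi\ge0$ with $\varphi(y)<\infty$, the preceding lines produce a point $\xi$ with

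$$\varphi(\xi)+d(\xi,y)\le\varphi(y),\qquad \varphi(x)+d(x,\xi)>\varphi(\xi)\quad\text{for all }x\ne\xi.$$

After shifting and scaling $\varphi$, this is Ekeland's principle [5] in its strict form.

## 4 Stability under Lipschitz perturbations

### 4.1 Notions of stability

**Definition 1.** Let $(\bar p,\bar x)\in\operatorname{gph}S$ and $q>0$. Consider the implication

$$x\in S(p)\cap B(\bar x,\varepsilon)\ \Longrightarrow\ S(\pi)\cap B(x,L\,d(p,\pi)^q)\ne\emptyset. \tag{4.1}$$

(D1) $S$ has the *Aubin property* $[q]$ at $(\bar p,\bar x)$ if there are $\varepsilon,\delta,L>0$ such that (4.1) holds for all $p,\pi\in B(\bar p,\delta)$.

(D2) $S$ is *calm* $[q]$ at $(\bar p,\bar x)$ if the same is required only for $\pi=\bar p$.

We omit $[q]$ when $q=1$. We call $S$ *strongly stable* if it has the Aubin property and $S(p)\cap B(\bar x,\varepsilon)$ has at most one element for each $p\in B(\bar p,\delta)$.

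### 4.2 Invariance of the Aubin property

In this subsection $P$ is a normed space, not necessarily complete, and $S$ has the Aubin property at $(\bar p,\bar x)$ with constants $\varepsilon_S,\delta_S,L$. We fix $0\le\alpha<1/L$ and put

$$\theta=\alpha L,\qquad \kappa=\frac{L}{1-\theta}.$$

The next two statements are [12, Propositions 3.5 and 3.6]. They belong to the Lyusternik–Graves family of theorems; see [2, 4, 8].

**Proposition 4.1.** *Let $h_i:B(\bar x,\delta_i)\to P$, with $\delta_i>0$ and $i=1,2$, be $\alpha$-Lipschitz, and put $\beta_i=\sup\|h_i\|$. Choose $\rho>0$ with*

$$2\rho+\frac{4\rho}{1-\theta}<\delta_S,\qquad 2\rho+4\kappa\rho<\min\{\varepsilon_S,\delta_1,\delta_2\}. \tag{4.2}$$

*If $p_1,p_2\in B(\bar p,\rho)$ and $\beta_1,\beta_2<\rho$, the following hold.*

*(i) For each $x_1\in B(\bar x,\rho)$ with $p_1\in h_1(x_1)+F(x_1)$, there is $x_2$ with $p_2\in h_2(x_2)+F(x_2)$ and*

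$$d(x_2,x_1)\le\kappa\,\|p_2-p_1+h_1(x_1)-h_2(x_1)\|.$$

*(ii) If $\kappa(\|p_i-\bar p\|+\beta_i)\le\rho$, the inclusion $p_i\in h_i(x)+F(x)$ has a solution in $B(\bar x,\rho)$.*

*(iii) If $S$ is strongly stable with the constants above, this solution is unique in $B(\bar x,\rho)$.*

We deduce this from a statement about one perturbation.

**Proposition 4.2.** *Let $h:B(\bar x,\delta_h)\to P$ be $\alpha$-Lipschitz and put $\mu=\min\{\varepsilon_S,\delta_h\}$. Let $(p_0,x_0)\in\operatorname{gph}S\cap[B(\bar p,\gamma)\times B(\bar x,\gamma)]$ and $\pi\in P$. Suppose that $r=\|\pi-p_0-h(x_0)\|$ satisfies*

$$\gamma+\frac r{1-\theta}<\delta_S,\qquad \gamma+\kappa r<\mu. \tag{4.3}$$

*Then $\pi\in h(\xi)+F(\xi)$ for some $\xi\in B(x_0,\kappa r)\subset B(\bar x,\mu)$. This is the only solution in $B(\bar x,\mu)$ if $S$ is strongly stable with the constants above and*

$$\|\pi-\bar p-h(\bar x)\|+\alpha\mu<\delta_S,\qquad \kappa\,\|\pi-\bar p-h(\bar x)\|<\mu. \tag{4.4}$$

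*Proof.* We work on a graph, a standard device in regularity theory (cf. [8]). Put $w=\pi-h$ and $K=B(x_0,\kappa r)$. By (4.3), $K\subset B(\bar x,\mu)$ and

$$\|w(u)-\bar p\|\le\alpha\kappa r+r+\gamma=\frac r{1-\theta}+\gamma<\delta_S\qquad(u\in K).$$

Define

$$Z=\{(u,x)\in K\times X\mid x\in S(w(u))\},\qquad \varphi(u,x)=\frac{d(u,x)}{1-\theta}.$$

The set $Z$ is closed in $X\times X$, hence complete, and $\varphi$ is continuous. The Aubin property gives $v\in S(w(x_0))$ with $d(v,x_0)\le Lr$. Thus $y=(x_0,v)\in Z$ and $\varphi(y)\le\kappa r$.

Let $z=(u,x)\in Z$ satisfy (2.2). Then

$$d(x,x_0)\le d(x,u)+d(u,x_0)\le\varphi(z)+d(z,y)\le\kappa r,$$

so $x\in K$. The Aubin property gives $x'\in S(w(x))$ with $d(x',x)\le\theta\,d(u,x)$. The point $z'=(x,x')\in Z$ is a successor of $z$, because

$$0<d(z',z)=d(u,x)=(1-\theta)\varphi(z)\le\varphi(z)-\varphi(z').$$

By Proposition 2.1, $Z$ contains a point $(\xi,\xi)$. This means $\xi\in K$ and $\pi\in h(\xi)+F(\xi)$.

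*Uniqueness.* Let $S$ be strongly stable, and let $0\le t\le\delta_S$ with $Lt<\varepsilon_S$. We claim that

$$\text{at most one solution }\xi\in B(\bar x,\mu)\text{ satisfies }\|w(\xi)-\bar p\|\le t. \tag{4.5}$$

For $p\in B(\bar p,t)$, the Aubin property gives a point $s(p)\in S(p)\cap B(\bar x,Lt)$. It is the only point of $S(p)$ in $B(\bar x,\varepsilon_S)$.

Let $p,p'\in B(\bar p,t)$ and $L\|p-p'\|\le\varepsilon_S-Lt$. Some point of $S(p')$ lies within $L\|p-p'\|$ of $s(p)$. It belongs to $B(\bar x,\varepsilon_S)$, so it equals $s(p')$. Subdividing segments shows that $s$ is $L$-Lipschitz on $B(\bar p,t)$.

Two solutions as in (4.5) are fixed points of $s\circ w$. Hence $d(\xi,\xi')\le\theta\,d(\xi,\xi')$, which proves the claim. Under (4.4), the number $t=\|\pi-\bar p-h(\bar x)\|+\alpha\mu$ satisfies $t<\delta_S$ and $Lt<\mu$, and it bounds $\|w-\bar p\|$ on $B(\bar x,\mu)$. So (4.5) gives uniqueness. □

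*Proof of Proposition 4.1.* Apply Proposition 4.2 with $\gamma=2\rho$.

For (i), take $(p_0,x_0)=(p_1-h_1(x_1),x_1)$, $\pi=p_2$ and $h=h_2$. Then $r\le4\rho$, so (4.2) implies (4.3).

For (ii), take $(p_0,x_0)=(\bar p,\bar x)$, $\pi=p_i$ and $h=h_i$. Then $r\le\|p_i-\bar p\|+\beta_i\le2\rho$ and $\kappa r\le\rho$.

For (iii), use (4.5) with $t=2\rho$, which is allowed by (4.2). □

## 5 Multifunctions with closed graph

### 5.1 Normed parameter spaces

The next result is [12, Theorem 5.1], where $p_0$ and $\pi$ are taken from the smaller ball $B(\bar p,\delta/3)$.

**Theorem 5.1.** *Let $P$ be normed, $(\bar p,\bar x)\in P\times X$ and $q,\lambda,\varepsilon,\delta>0$. Let $(p_0,x_0)\in\operatorname{gph}S$, $p_0,\pi\in B(\bar p,\delta)$ and $C=\operatorname{conv}\{p_0,\pi\}$. Assume that each $(p,x)\in\operatorname{gph}S$ with $p\in C\setminus\{\pi\}$ and $x\in B(\bar x,\varepsilon)$ admits $(p',x')\in\operatorname{gph}S$ with*

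$$p'\in C,\qquad \|p'-\pi\|^q+\lambda\,d(x',x)<\|p-\pi\|^q. \tag{5.1}$$

*If $d(x_0,\bar x)+\lambda^{-1}\|p_0-\pi\|^q\le\varepsilon$, then $S(\pi)$ meets $B(x_0,\lambda^{-1}\|p_0-\pi\|^q)$.*

The restriction $p\in B(\bar p,\delta)$, which appears in the descent condition of [12], is automatic here since $C\subset B(\bar p,\delta)$.

*Proof.* On $Z=\operatorname{gph}S\cap(C\times X)$, with points $z=(p,x)$, put

$$\varphi(z)=\lambda^{-1}\|p-\pi\|^q,\qquad d(z,z')=\max\{d(x,x'),\,|\varphi(z)-\varphi(z')|\}.$$

The map $p\mapsto\lambda^{-1}\|p-\pi\|^q$ is a homeomorphism of $C$ onto a compact interval. So $Z$ is isometric to a closed subset of $\mathbb R\times X$ and is complete.

Let $y=(p_0,x_0)$. If $z$ satisfies (2.2), then $p\ne\pi$ and $x\in B(\bar x,\varepsilon)$. Condition (5.1) gives $z'\in Z$ with $d(z',z)=\varphi(z)-\varphi(z')>0$. Proposition 2.1 yields a point $(\pi,\xi)\in Z$ with $d(\xi,x_0)\le\varphi(y)$. □

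### 5.2 Metric parameter spaces

For general $P$, the steps considered in [12] reduce the residual by a fixed factor, so no threshold is needed. Fix $q>0$, $\lambda\in(0,1)$ and $\pi\in P$. A *step* from $(p,x)\in\operatorname{gph}S$ leads to any $(p',x')\in\operatorname{gph}S$ with

$$\lambda\,d(x',x)\le d(p,\pi)^q,\qquad d(p',\pi)\le(1-\lambda)\,d(p,\pi). \tag{5.2}$$

A *run* is a finite or infinite sequence $(p_k,x_k)$, $k=0,1,\dots$, linked by such steps. This is Procedure S2 of [12], and the next result is [12, Theorem 5.7].

**Theorem 5.2.** *For $(\bar p,\bar x)\in\operatorname{gph}S$ and $q>0$, the following are equivalent.*

*(a) $S$ has the Aubin property $[q]$ at $(\bar p,\bar x)$.*

*(b) There are $\lambda\in(0,1)$ and $\varepsilon,\delta>0$ such that, for each $\pi\in B(\bar p,\delta)$, a step exists from each point of $\operatorname{gph}S\cap[B(\bar p,\delta)\times B(\bar x,\varepsilon)]$.*

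*(c) There are $\lambda\in(0,1)$ and $\eta>0$ such that every finite run with $d(x_0,\bar x)+d(p_0,\bar p)+d(\pi,\bar p)<\eta$ can be prolonged.*

*If $\pi=\bar p$ is fixed in (b) and (c), they are equivalent to calmness $[q]$.*

*Proof.* Given $\lambda$, put $\theta=(1-\lambda)^q$ and $M=[\lambda(1-\theta)]^{-1}$. Along a run, the numbers $r_k=M\,d(p_k,\pi)^q$ satisfy

$$d(x_{k+1},x_k)\le(1-\theta)r_k\le r_k-r_{k+1}.$$

Therefore

$$\sum_k d(x_{k+1},x_k)\le M\,d(p_0,\pi)^q,\qquad d(p_k,\pi)\le(1-\lambda)^k d(p_0,\pi). \tag{5.3}$$

(a) ⇒ (b). Take $\lambda=\min\{1/2,1/L\}$ and $p'=\pi$.

(b) ⇒ (c). Choose $\eta>0$ with $2\eta\le\delta$ and $\eta+M\eta^q\le\varepsilon$. Since $d(p_0,\pi)<\eta$, (5.3) keeps the run in $B(\bar p,\delta)\times B(\bar x,\varepsilon)$, where a further step exists.

(c) ⇒ (a). Take $\varepsilon=\delta=\eta/4$. Let $p_0,\pi\in B(\bar p,\delta)$ and $x_0\in S(p_0)\cap B(\bar x,\varepsilon)$. By (c), there is an infinite run from $(p_0,x_0)$. By (5.3), it converges to a point $(\pi,\xi)$ with $d(\xi,x_0)\le M\,d(p_0,\pi)^q$. The graph is closed, so $\xi\in S(\pi)$.

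Each implication keeps $\pi$ fixed. Taking $\pi=\bar p$ throughout proves the statement on calmness. □
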